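# Approximating the divide-and-conquer data state with randomized circuits of optimal depth Θ(log log N)

Claude

*Autonomous unpublished manuscript*

## Abstract

The divide-and-conquer algorithm of Araujo, Park, Petruccione and da Silva loads an $N$-dimensional vector with $N-1$ qubits and depth $O(\log^2N)$. Its data qubits stay entangled with its ancillas, so an application that reads only the data qubits receives a mixed state. Here we determine the cost of that state. For every input and every fixed error in trace distance, it can be prepared with $\operatorname{polylog}N$ qubits and gates in depth $O(\log\log N)$. The circuit is drawn at random from a list that is computed once with $N\operatorname{polylog}N$ arithmetic operations. For sufficiently small error we prove a matching depth lower bound for all randomized unitary circuits, including the dependence on the error. We also show that the largest entanglement across a bipartition of the data register is $\Theta(\log\log N)$ ebits. After the same preprocessing, tree tensor network classifiers on this encoding can be evaluated classically to fixed accuracy in $\operatorname{polylog}N$ time.

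## 1 Introduction

A quantum algorithm that works on classical data must reload the data in every run. The amplitude encoding $|x\rangle=\sum_jx_j|j\rangle$ of a unit vector of dimension $N=2^n$ takes on the order of $N$ gates [1]. Araujo et al. [2] reduced the loading time by relaxing the target to

$$\sum_{j=0}^{N-1}x_j\,|j\rangle|\psi_j\rangle,\tag{1}$$

which they prepare with a tree of controlled swaps, using $N-1$ qubits and depth $O(\log^2N)$. Their applications discard the ancillas. We call the remaining state of the $n$ data qubits the *data state* $\rho(x)$. The vectors $|\psi_j\rangle$ are in general not orthogonal, so $\rho(x)$ keeps some of the coherence of $|x\rangle$. In the classification experiments of Ref. [2], the two encodings were statistically equivalent.

Later work reached depth $O(\log N)$ for amplitude encoding itself [3–6], traded width against depth in the controlled-swap construction [7], and removed its ancillas by measurement and feedforward [8]. Ref. [9] discusses which algorithms accept the relaxed encoding, and Ref. [10] is a recent survey. All these loaders use at least on the order of $N$ gates. Indeed, a single unitary circuit needs $\Omega(N/\log N)$ gates and depth $\Omega(\log N)$ in the worst case just to approximate the distribution $|x_j|^2$.

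Drawing the circuit at random does not remove this barrier for amplitude encoding, because a mixture has high fidelity with $|x\rangle$ only if one of its members does. Randomized truncation [11, 12], the earlier technique closest to ours, therefore gains at most a square in the error for a pure target. To our knowledge, the cost of the mixed state $\rho(x)$ has not been determined.

Here we show that $\rho(x)$ is exponentially cheaper than the circuit that defines it, in width and depth simultaneously. For an error $\varepsilon$ in trace distance, put

$$\lambda=\min\{\ln(1/\varepsilon),\,n\},\qquad \Lambda=\lambda\log_2(2n/\lambda).\tag{2}$$

We approximate every data state by a randomized circuit of size $2^{O(\Lambda)}$ and depth $O(\Lambda)$. For all sufficiently small $\varepsilon$ and large $n$, we give inputs that require size $2^{\Omega(\Lambda)}$ and depth $\Omega(\Lambda)$. At fixed small error, the optimal size is thus polylogarithmic in $N$ and the optimal depth is $\Theta(\log\log N)$. These results concern the data register alone. They do not cover algorithms that use the ancillas or the inverse of the loading circuit.

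The reason for the saving is that a controlled swap entangles data qubits only by making the data register impure. Later swaps amplify this impurity, and an impure register passes little coherence to the next level. We make this quantitative for arbitrary inputs. We borrow the heavy and light edges of Ref. [13] and a block factorization similar to that of Ref. [14].

Section 2 describes the data state and the circuit model. Section 3 gives the construction, the lower bound and two applications. Section 4 discusses limitations and open questions, and Section 5 proves the two lemmas behind the construction.

## 2 The state of the data register

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. Trace distance is half the trace norm of the difference.

A *circuit* consists of arbitrary one- and two-qubit unitaries, with unrestricted connectivity, on any number of qubits initialized to $|0\rangle$. It has $n$ output qubits, and the rest are discarded. A *randomized circuit* is a probability distribution over circuits and outputs the corresponding mixture. Its size, width and depth are the largest values in its support.

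Identify the binary strings of length at most $n$ with the nodes of a binary tree. A node $v$ has height $n-|v|$. The algorithm of Ref. [2] gives each internal node a qubit $|c_v\rangle=a|0\rangle+b|1\rangle$. Let $x_v$ be the product of the amplitudes along the path from the root to $v$. The qubits are chosen so that the leaf values $x_j$ are the input, up to a global phase. Our upper bounds hold for every such choice.

The algorithm proceeds from the bottom up. The qubit of $v$ controls a swap of the data registers of its two children. The data register of $v$ then consists of this qubit and the first child register. The control and two pure inputs evolve into

$$a|0\rangle|\psi\rangle|\phi\rangle+b|1\rangle|\phi\rangle|\psi\rangle.$$

Trace out the last register, as in the usual analysis of a controlled swap [15]. By linearity in each input, the state of the data register of $v$ is

$$\rho_v=\Phi_v(\rho_0,\rho_1),\qquad 
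\Phi_v(Z_0,Z_1)=\begin{pmatrix}pZ_0&a\bar b\,Z_0Z_1\\ \bar ab\,Z_1Z_0&qZ_1\end{pmatrix},\tag{3}$$

where $p=|a|^2$, $q=|b|^2$, and the subscripts $0,1$ denote the children of $v$. A leaf carries the scalar $1$, and the root carries $\rho=\rho(x)$.

For instance, if $|c_v\rangle$ depends only on the height of $v$, then $|x\rangle$ is a product state and $\rho=|x\rangle\langle x|$. The input $(1,0,0,1)/\sqrt2$, in contrast, gives the separable state $(|00\rangle\langle00|+|11\rangle\langle11|)/2$.

Equation (3) is symmetric in the two children. Whenever we work at a single node, we label them so that $p\ge1/2\ge q$. We call child $0$ *heavy*, and we call child $1$ and the edge leading to it *light*.

## 3 Loading data with pruned trees

We first write $\rho$, up to a small error, as a mixture of $N$ pure states indexed by the leaves. We then approximate the state with index $j$ using only the nodes within a few light edges of the path to $j$.

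### 3.1 An ensemble for the data state

Fix a threshold $0\le\alpha\le1/(3n)$. Its only purpose is to make the classical computation fast. Put $A_j=1$ at each leaf. At an internal node, put $Y_v=\Phi_v(A_0,A_1)$, and obtain $A_v$ from $Y_v$ by replacing every eigenvalue at most $\alpha$ by zero. For $\alpha=0$ we have $A_v=\rho_v$.

We construct matrices $C_v$, $W_v$, $L_v$ such that

$$A_v=C_vC_v^\dagger,\qquad W_v^\dagger W_v=I,\qquad L_vW_v=C_v,\qquad \operatorname{tr}A_v\le1.\tag{4}$$

All three equal $1$ at a leaf. For a matrix $M$ with $\|M\|\le1$, define

$$B(M)=\begin{pmatrix}I&0\\ M&\sqrt{I-MM^\dagger}\end{pmatrix},\qquad\text{so that}\qquad B(M)B(M)^\dagger=\begin{pmatrix}I&M^\dagger\\ M&I\end{pmatrix}.$$

At an internal node, let $G=C_1^\dagger C_0$, which has norm at most $1$, and let $C'=(aC_0\oplus bC_1)B(G)$. Then $C'C'^\dagger=Y_v$. Let the columns of $V$ be the right singular vectors of $C'$ whose squared singular values exceed $\alpha$. There may be none. Set

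$$C_v=C'V,\qquad W_v=(W_0\oplus W_1)V,\qquad L_v=(aL_0\oplus bL_1)\,B(W_1GW_0^\dagger).\tag{5}$$

Equation (4) is preserved because $B(W_1GW_0^\dagger)(W_0\oplus W_1)=(W_0\oplus W_1)B(G)$. With $J=I-\sqrt{I-GG^\dagger}$, multiplying out gives

$$L_v=\begin{pmatrix}aL_0&0\\ b\,C_1GW_0^\dagger&b\,(L_1-C_1JW_1^\dagger)\end{pmatrix},\qquad
L_vL_v^\dagger=\begin{pmatrix}pL_0L_0^\dagger&a\bar bA_0A_1\\ \bar abA_1A_0&qL_1L_1^\dagger\end{pmatrix}.\tag{6}$$

Write $L$ for the matrix at the root. By Eq. (6), $LL^\dagger$ has trace one. The columns $L|j\rangle$ form our ensemble.

**Lemma 1.** *The trace distance between $\rho$ and $LL^\dagger$ is at most $n^2\alpha$.*

### 3.2 Pruning

A *path state* of $v$ is the tensor product of the qubits $|c_u\rangle$ along a path from $v$ to a leaf. Let $|\pi_v\rangle$ be a path state that maximizes $\langle\pi_v|A_v|\pi_v\rangle$. At a leaf it is the scalar $1$.

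A *cut* below $v$ is a set $F$ of nodes of its subtree that meets each path from $v$ to a leaf exactly once. Reading node names relative to $v$, the product states $|u\rangle|\pi_u\rangle$ with $u\in F$ are orthonormal. Let $Q_F$ be the projector onto the orthogonal complement of their span.

Fix an integer $k\ge0$. For a node $w$, form the cut $F_w$ by descending from $w$ along every path and stopping at a leaf or as soon as $k$ light edges have been crossed. If $w$ has height $h$, Pascal's rule gives $|F_w|=\sum_{i\le k}\binom hi$.

For a leaf $j$ below $v$, let $F_{v,j}$ consist of $j$ and the cuts $F_w$ of all nodes $w$ that branch off the path from $v$ to $j$. This is a cut below $v$. When $v$ is the root, we write $Q_j$ for its projector. Its size is then

$$R_k=1+\sum_{h=0}^{n-1}\sum_{i\le k}\binom hi=\sum_{i\le k+1}\binom ni\le(n+1)^{k+1}.\tag{7}$$

The main estimate is that pruning to these cuts loses a weight that is bounded independently of $n$ and of the input.

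**Lemma 2.** $\displaystyle \mathcal E:=\sum_j\|Q_jL|j\rangle\|^2\le144\,(2/3)^{k/2}.$

Put $|\phi_j\rangle=(I-Q_j)L|j\rangle$, and suppose that $\mathcal E<1$. The unit vectors $\sum_jL|j\rangle\otimes|j\rangle$ and $(1-\mathcal E)^{-1/2}\sum_j|\phi_j\rangle\otimes|j\rangle$ have overlap $\sqrt{1-\mathcal E}$, and hence trace distance $\sqrt{\mathcal E}$. Tracing out the second factor and applying both lemmas, we find

$$\frac12\Big\|\rho-\frac1{1-\mathcal E}\sum_j|\phi_j\rangle\langle\phi_j|\Big\|_1\le n^2\alpha+\sqrt{\mathcal E}\le n^2\alpha+12\,(2/3)^{k/4}.\tag{8}$$

Taking $\alpha=0$ proves the following theorem, whose bound is trivial if $\mathcal E=1$.

**Theorem 1.** *For every input $x$ and every integer $k\ge0$, the state $\rho(x)$ is within trace distance $12(2/3)^{k/4}$ of a mixture of pure states, each a superposition of at most $R_k$ orthogonal product states.*

### 3.3 Circuit depth and classical cost

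Algorithm 1 collects the construction. By Eq. (8), its error is at most $\varepsilon/3+2\varepsilon/3$.

> **Algorithm 1: Loading with a pruned tree**
>
> **Input:** the qubits $|c_v\rangle$ and an error $0<\varepsilon\le1/2$.
>
> *Preprocessing, performed once*
>
> 1. Set $\alpha=\varepsilon/(3n^2)$ and $k=\lceil10\ln(18/\varepsilon)\rceil$.
> 2. From the leaves upward, compute $C_v$, $W_v$ and $|\pi_v\rangle$.
> 3. For each leaf $j$, compute the $R_k$ coefficients of $|\phi_j\rangle$.
>
> *Each load*
>
> 4. Draw $j$ with probability proportional to $\langle\phi_j|\phi_j\rangle$.
> 5. Prepare the normalized state $|\phi_j\rangle$.

**The circuit.** Step 5 prepares a state $\sum_{u\in F}\beta_u|u\rangle|\pi_u\rangle$, where $F$ is a cut of size $R=R_k$. We adapt the one-hot method used for dense and sparse states [3, 4, 16]. Here, copying means copying in the computational basis with a tree of CNOT gates.

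1. Take one flag qubit for each $u\in F$. With a balanced tree of two-qubit gates, prepare the state in which only flag $u$ is set with amplitude $\beta_u$.
2. Make $n$ copies of each flag. Controlled on the copies of flag $u$, prepare the product state $|u\rangle|\pi_u\rangle$ in a fresh $n$-qubit register $Z_u$.
3. Add all the $Z_u$ modulo two into the output register, and copy the output into fresh registers $Z'_u$. Controlled on the copies of flag $u$, add $Z'_u$ to $Z_u$. This clears every $Z_u$. Remove the copies of the flags.
4. Flip flag $u$ if the string in $Z'_u$ begins with $u$. Exactly one member of $F$ is a prefix of any given string, so this clears the flags. Remove the copies $Z'_u$.

Each step uses $O(nR)$ qubits and gates and has depth $O(\log(nR))$.

There is also a narrow version. Apply the top-down method [1] to the $R-1$ nodes above the cut, and then prepare each $|\pi_u\rangle$ controlled on the prefix $u$. A prefix test takes $O(n)$ gates and reusable ancillas, so this version has $O(n)$ qubits and $O(nR)$ gates.

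We have $\log(nR)=O(\Lambda)$. If $k+1\le n$, then $\lambda\le k+1=O(\lambda)$ and $R\le(en/(k+1))^{k+1}$. Otherwise $n=O(\lambda)$ and $R=2^n$. In both cases $\log n=O(\Lambda)$, since $\ln2\le\lambda\le n$.

**The classical cost.** We count arithmetic operations on complex numbers and charge the usual $O(st^2)$ for a singular value decomposition of an $s\times t$ matrix with $t\le s$.

Since $\operatorname{tr}A_v\le1$, the matrices $C_v$ and $W_v$ have at most $r=1/\alpha$ columns. Computing them at a node of height $h$ costs $O(2^hr^2)$. To find $|\pi_v\rangle$, contract the first qubit of $C_v$ with $\langle c_v|$, pass the result to both children, and continue recursively. This evaluates all path states at cost $O(h2^hr)$.

We never form $L$. At each internal node we store the block row $X_v=(GW_0^\dagger,\ -JW_1^\dagger)$. Unrolling Eq. (6) gives

$$L|j\rangle=x_j|j\rangle+\sum_vx_w\,|w\rangle\otimes C_wX_v|j\rangle.\tag{9}$$

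Here $v$ runs over the proper ancestors of $j$, the node $w$ is the light child of $v$, and $X_v|j\rangle$ is the column of $X_v$ belonging to $j$.

Tabulate the row vector $(\langle u|\langle\pi_u|)C_w$ for every $w$ and every $u$ in its subtree. This costs $O(Nn^2r)$ in total. No member of the cut for $j$ is a proper ancestor of a node $w$ in Eq. (9). Each coefficient of $|\phi_j\rangle$ can therefore be obtained from the table in $O(nr)$ operations. The total cost is $O(Nnr(n+r+R))$, and we have proved Theorem 2.

**Theorem 2.** *For every input $x$ and every $0<\varepsilon\le1/2$, Algorithm 1 gives a randomized circuit whose output is within trace distance $\varepsilon$ of $\rho(x)$. Its size and width are $O(nR_k)=2^{O(\Lambda)}$ and its depth is $O(\Lambda)$. If depth is unrestricted, the same size is attained with $O(n)$ qubits. The preprocessing takes $NR_k\operatorname{poly}(n/\varepsilon)$ arithmetic operations.*

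### 3.4 A matching lower bound

We hide a random sign pattern in a perturbation of a product state. The perturbation is chosen small enough to survive the swaps.

Put $m=n-1$, take an integer $1\le T\le m/2$, and set

$$q=T/m,\qquad p=1-q,\qquad\theta=e^{-8T}/100.$$

For a string $u\in\{0,1\}^m$ of Hamming weight $\operatorname{wt}(u)$, put $\mu_u=(q^{\operatorname{wt}(u)}p^{m-\operatorname{wt}(u)})^{1/2}$. Given signs $s_u=\pm1$, consider the input

$$|x\rangle=\sum_u\mu_u|u\rangle\big(\sqrt{1-\theta^2}\,|+\rangle+s_u\theta\,|-\rangle\big).\tag{10}$$

Its entries are positive. Every node of height at least two holds the qubit $\sqrt p|0\rangle+\sqrt q|1\rangle$.

**The perturbation survives.** Let $|\chi_v\rangle$ be the normalized part of $|x\rangle$ below $v$, and put $y_v=\|\rho_v-|\chi_v\rangle\langle\chi_v|\|_2$. At height one, $y_v=0$. At a higher node, $1-2\theta^2\le\langle\chi_0|\chi_1\rangle\le1$, so

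$$\big\|\rho_0\rho_1-|\chi_0\rangle\langle\chi_1|\big\|_2\le y_0+y_1+2\theta^2.$$

If $y_0$, $y_1$ and $2\theta^2$ are all at most $y$, Eq. (3) gives $y_v^2\le(p^2+q^2+18pq)y^2\le e^{16q}y^2$. After $m$ levels,

$$\big\|\rho(x)-|x\rangle\langle x|\big\|_2\le2\theta^2e^{8T}=\theta/50.\tag{11}$$

Define

$$|\pi\rangle=\sum_u\mu_u|u\rangle|+\rangle,\qquad |w_s\rangle=\sum_{\operatorname{wt}(u)\ge T}s_u\mu_u|u\rangle|-\rangle,\qquad f_s(\xi)=\operatorname{Re}\langle\pi|\xi|w_s\rangle.$$

The values of $f_s$ on two density matrices differ by at most their trace distance. A binomial distribution with integer mean has that mean as a median [17], so $\langle w_s|w_s\rangle\ge1/2$. By Eq. (11), every choice of signs satisfies

$$f_s(\rho(x))\ge\tfrac12\theta\sqrt{1-\theta^2}-\theta/50>2\theta/5.\tag{12}$$

**Small circuits miss the signs.** Now suppose that $16\le T\le e^{-32}m$, and put $S=(m/T)^{T/4}$. Then $S\ge(m/16)^4\ge n^2$ and $S\ge e^{8T}=1/(100\theta)$.

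Fix a density matrix $\xi$ and choose the signs uniformly at random. Then $f_s(\xi)$ is a signed sum whose squared coefficients add up to at most $q^T\|\xi|\pi\rangle\|^2\le q^T$. Hoeffding's inequality gives

$$\Pr[f_s(\xi)>\theta/5]\le\exp\!\big(-\theta^2q^{-T}/50\big)\le\exp\!\big(-S^2/(5\cdot10^5)\big).\tag{13}$$

We combine this with the standard count of circuits [18]. A circuit with at most $S$ gates can be placed on at most $n+2S$ qubits. Round each gate to a net of accuracy $\theta/(10S)$. Its output is then within trace distance $\theta/10$ of a member of a fixed set of

$$\exp O\big(S\log((n+S)/\theta)\big)=\exp O(S\log S)$$

states. Once $T$ exceeds an absolute constant, Eq. (13) and a union bound give signs for which $f_s\le\theta/5$ on this entire set.

For these signs, $f_s\le3\theta/10$ on the output of every circuit of size at most $S$. By linearity, the same holds for every mixture of such outputs. Equation (12) shows that each such mixture is at trace distance more than $\theta/10$ from $\rho(x)$.

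In a circuit of depth $D$, at most $n2^D$ gates lie in the backward light cone of the output, and the other gates can be deleted. Since $n\le\sqrt S$, the conclusion also holds for randomized circuits of depth at most $\frac12\log_2S$.

Finally, choose

$$T=\Big\lfloor\min\Big\{\tfrac18\ln\tfrac1{1000\varepsilon},\ e^{-32}m\Big\}\Big\rfloor.$$

Then $\varepsilon\le\theta/10$. For small $\varepsilon$ and large $n$, the integer $T$ is large enough for the argument above, $T=\Omega(\lambda)$, and $m/T\ge2n/\lambda$. Hence $\log S=\Omega(\Lambda)$, which proves Theorem 3.

**Theorem 3.** *There are absolute constants $c,\varepsilon_0,n_0>0$ with the following property. For all $n\ge n_0$ and $0<\varepsilon\le\varepsilon_0$, there is a unit vector $x$ with positive entries such that every randomized circuit within trace distance $\varepsilon$ of $\rho(x)$ has size at least $2^{c\Lambda}$ and depth at least $c\Lambda$. This holds for any number of ancillas and any classical preprocessing.*

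The same count shows why Theorem 2 needs randomness. There are $2^{\Omega(N)}$ distributions on $N$ outcomes at constant pairwise distance, and each is the diagonal of a data state. At small constant error, a single circuit therefore needs $\Omega(N/\log N)$ gates in its light cone, and depth $\Omega(\log N)$, for some input.

### 3.5 Applications

#### 3.5.1 Entanglement of the data register

The amplitude encoding of a Haar-random vector has, on average, $n/2-O(1)$ ebits across a balanced bipartition [19]. Data states always have exponentially less.

Take $\alpha=0$, so that $\rho=LL^\dagger$ exactly, and fix a bipartition. Let $\nu(j,1)\ge\nu(j,2)\ge\cdots$ be the squared Schmidt coefficients of the unnormalized vector $L|j\rangle$. Together they form a probability distribution on pairs $(j,i)$. The entanglement of formation is at most the average entanglement entropy of this ensemble, which is the conditional entropy $H(i\,|\,j)$.

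The matrix $L$ does not depend on $k$, and $|\phi_j\rangle$ has Schmidt rank at most $R_k$. Truncating the Schmidt decomposition gives the best approximation of a given rank. Lemma 2 therefore implies, for every $k\ge0$,

$$\Pr\big[i>(n+1)^{k+1}\big]\le144\,(2/3)^{k/2}.$$

Summing over $k$ gives $\mathbb E\log_2i=O(\log n)$. Since $\sum_i1/(2i^2)<1$, Gibbs' inequality yields

$$H(i\,|\,j)\le H(i)\le1+2\,\mathbb E\log_2i=O(\log n).$$

For the converse, use Eq. (10) with $T=1$. Give the first $\lfloor m/2\rfloor$ qubits to one party and the rest to the other. Let $d$ be the largest power of two not exceeding $m/2$. For each party choose $d$ strings of weight one on its share of the first $m$ qubits, denoted $e_i$ and $e'_l$. Let the signs $s_{e_ie'_l}$ form a Hadamard matrix. Then

$$|w\rangle=\frac1d\sum_{i,l}s_{e_ie'_l}|e_i\rangle|e'_l\rangle|-\rangle$$

is maximally entangled with Schmidt rank $d$. Moreover, $\langle x|w\rangle=\theta\,dq\,p^{(m-2)/2}\ge\theta/(4\sqrt e)$. Equation (11) gives $|\langle\pi|\rho|w\rangle|\ge\theta/8$. By the Cauchy–Schwarz inequality, $\langle w|\rho|w\rangle\ge\theta^2/64$, which is an absolute constant.

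We now distil as in Ref. [20]. Each party projects onto its $d$-dimensional subspace and substitutes a fixed state of that subspace on failure. Twirling then gives $\beta|w\rangle\langle w|+(1-\beta)I/d^2$, with $\beta\ge\theta^2/128$ for large $n$. On two copies, written in the Schmidt bases, both parties add the first register to the second modulo $d$. They measure the second registers and accept if the outcomes agree.

Two copies of $|w\rangle$ are always accepted and leave $|w\rangle$. Every other term is accepted with probability $1/d$. Acceptance thus has probability at least $\beta^2$ and leaves fidelity at least $1-1/(\beta^2d)$. By continuity of entropy, the coherent information of the accepted state is $(1-o(1))\log_2d$. Coherent information is a lower bound on distillable entanglement [21], so $\rho$ yields $\Omega(\log n)$ ebits per copy. This proves Theorem 4, which involves no approximation.

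**Theorem 4.** *For every input and every bipartition of the data qubits, $\rho(x)$ has entanglement of formation $O(\log\log N)$. For all large $N=2^n$, some input has distillable entanglement $\Omega(\log\log N)$ across a bipartition.*

#### 3.5.2 Classical evaluation of hierarchical classifiers

A tree tensor network classifier repeatedly applies a two-qubit gate and discards one of the two qubits. It ends by measuring an observable of norm at most one on the last qubit [22]. Ref. [2] notes that such classifiers are classically easy on product inputs and contrasts this with amplitude-encoded inputs. They remain easy on the divide-and-conquer encoding, once the data have been preprocessed.

Draw $j$ as in Algorithm 1. The operator $|\phi_j\rangle\langle\phi_j|$ is a sum of at most $R_k^2$ tensor products of $2\times2$ matrices. A gate followed by a partial trace maps two such matrices to one, so each term can be evaluated in $O(n)$ operations. The approximation of $\rho$ changes the expectation by at most $2\varepsilon$. Averaging over $O(\varepsilon^{-2})$ draws adds error at most $\varepsilon$ with probability at least $2/3$. This gives Theorem 5.

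**Theorem 5.** *After the preprocessing of Algorithm 1, the expectation of any tree tensor network classifier on $\rho(x)$ can be estimated classically within $3\varepsilon$, with probability at least $2/3$, in $O(nR_k^2/\varepsilon^2)$ arithmetic operations. The preprocessing does not depend on the classifier.*

## 4 Discussion

At fixed error, the data state of Ref. [2] can be produced with polylogarithmically many qubits and doubly logarithmic depth. For small error this depth is optimal. The $N$ numbers that describe the input stay in classical memory, and only polylogarithmically many stored numbers are sent to the quantum device in each load. The bounds also show that the coherence of the encoding is real but limited. If the ancillas are made orthonormal, as in a variant in Ref. [2], the data state is diagonal and randomized depth one suffices. Theorems 3 and 4 separate the original encoding from that variant.

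Our depth counts quantum gates only, and excludes drawing and fetching the circuit. The classical cost is counted in exact arithmetic. The constants are large, so the guaranteed value of $k$ gives no saving at the sizes of present experiments. For a particular input one can try a smaller $k$, because the algorithm computes $\mathcal E=1-\sum_j\langle\phi_j|\phi_j\rangle$ and Eq. (8) then certifies the error.

Some questions remain. What is the best constant in the exponent of $(\log N)^{\Theta(\log(1/\varepsilon))}$? Can the preprocessing be reduced to $O(N)$ operations? Does the entanglement bound extend to other merging operations that preserve the two diagonal blocks in Eq. (3) and do not depend on the states being merged?

## 5 Methods

### 5.1 Proof of Lemma 1

For $\alpha=0$, Eqs. (3) and (6) give $LL^\dagger=\rho$ by induction. Suppose that $\alpha>0$. We first show that a node of height $h$ satisfies

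$$\|\rho_v-A_v\|\le2h\alpha.\tag{14}$$

If $Z_0$ and $Z_1$ have norm at most one, whether or not they are Hermitian, then so does $\Phi_v(Z_0,Z_1)$. Indeed, its block norms are bounded by the entries of $\begin{pmatrix}p&\sqrt{pq}\\ \sqrt{pq}&q\end{pmatrix}$, which has norm one.

For $0\le t\le h$, place $A_u$ at each node $u$ of height $t$ in the subtree of $v$. Apply Eq. (3) without truncation up to $v$, and call the result $M_t$. Thus $M_0=\rho_v$ and $M_h=A_v$.

For $t\ge1$, place instead the matrices $A_u+z(Y_u-A_u)/\alpha$ at height $t$. The result is a matrix polynomial $f(z)$ with $f(0)=M_t$ and $f(\alpha)=M_{t-1}$. The matrices $A_u$ and $Y_u-A_u$ have orthogonal supports, and $\|Y_u-A_u\|\le\alpha$. Hence $\|f(z)\|\le1$ for all complex $|z|\le1$. Apply the Schwarz lemma to the matrix elements of $(f(z)-f(0))/2$ between unit vectors. It gives $\|M_{t-1}-M_t\|\le2\alpha$, and summing over $t$ proves Eq. (14).

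At a node of height $h$, it follows that

$$\|\rho_0\rho_1-A_0A_1\|_1\le\|\rho_0-A_0\|\,\|\rho_1\|_1+\|A_0\|_1\|\rho_1-A_1\|\le4(h-1)\alpha.$$

Comparing Eqs. (3) and (6), and using $2\sqrt{pq}\le1$, we obtain

$$\|\rho_v-L_vL_v^\dagger\|_1\le p\|\rho_0-L_0L_0^\dagger\|_1+q\|\rho_1-L_1L_1^\dagger\|_1+4(h-1)\alpha.$$

At the root this is at most $2n(n-1)\alpha$. ∎

### 5.2 Growth of impurity

Put

$$P_v=\operatorname{tr}A_v^2,\qquad \eta_v=1-P_v,\qquad \ell_v=\sqrt{P_v}\ge\|A_v\|.$$

At an internal node, also put

$$\Delta=\|A_0-A_1\|_2,\qquad \tau=1-\operatorname{tr}A_0A_1=\tfrac12(\eta_0+\eta_1+\Delta^2).$$

We have $P_v\le\operatorname{tr}Y_v^2=p^2P_0+q^2P_1+2pq\operatorname{tr}A_0^2A_1^2$. Therefore

$$\eta_v\ge p\eta_0+q\eta_1+pq\,\Gamma,\qquad \Gamma=P_0+P_1-2\operatorname{tr}A_0^2A_1^2.\tag{15}$$

We use two bounds on the last trace. It is at most $P_0P_1$. It is also at most $\ell_0\ell_1(1-\tau)$, because $A_i^2\preceq\ell_iA_i$. Together with $2\ell_0\ell_1\le P_0+P_1$, these give

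$$\Gamma\ge P_0\eta_1,\qquad \Gamma\ge(P_0+P_1)\tau\ge\ell_0\ell_1\eta_1.\tag{16}$$

Each of the three inductions below pays for its new error with the term $pq\,\Gamma$.

### 5.3 Nearly pure data states are nearly product states

We show that every node satisfies

$$1-\langle\pi_v|A_v|\pi_v\rangle\le18\,\eta_v.\tag{17}$$

Define a mixture of path states by $\omega_j=1$ at the leaves and

$$\omega_v=|c_v\rangle\langle c_v|\otimes(p\omega_0+q\omega_1).$$

Put $g_v=1-\operatorname{tr}\omega_vA_v$. We prove by induction on the height $h$ that $g_v\le12(1-\alpha)^{-h}\eta_v$. This implies Eq. (17), since $(1-\alpha)^{-n}\le3/2$.

Both sides vanish at a leaf. At an internal node, put $\kappa=12(1-\alpha)^{-(h-1)}$, so that $g_i\le\kappa\eta_i$ for both children. Contracting the first qubit of $Y_v$ gives

$$\langle c_v|Y_v|c_v\rangle=pA_0+qA_1-pqH,\qquad H=(A_0-A_0^2)+(A_1-A_1^2)+(A_0-A_1)^2.$$

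Here $H\succeq0$ and $\operatorname{tr}H\le2\tau$. For $g'=1-\operatorname{tr}\omega_vY_v$, expanding the product gives

$$g'=pg_0+qg_1+pq\Big(\operatorname{tr}\big[(\omega_0-\omega_1)(A_0-A_1)\big]+\operatorname{tr}\big[(p\omega_0+q\omega_1)H\big]\Big).$$

The second trace is at most $2\tau$. Since $\|\omega_i-A_i\|_2^2\le2g_i$, the first is at most

$$\Delta\big(\Delta+\sqrt{2g_0}+\sqrt{2g_1}\big)\le\Delta^2+2\Delta\sqrt{\kappa(\eta_0+\eta_1)}\le2(1+\sqrt\kappa)\tau.$$

Using $4+2\sqrt\kappa\le\kappa-1$, which holds for $\kappa\ge12$, we get

$$g'\le\kappa(p\eta_0+q\eta_1)+(\kappa-1)pq\,\tau.$$

If $\eta_v\ge1/\kappa$, then $g'\le1\le\kappa\eta_v$. Otherwise Eq. (15) gives $P_0+P_1\ge P_v>1-1/\kappa$. Equation (16) then gives $\kappa\Gamma\ge(\kappa-1)\tau$, and Eq. (15) again yields $g'\le\kappa\eta_v$.

Finally, truncation satisfies $(1-\alpha)(I-A_v)\preceq I-Y_v$. Thus $g_v\le g'/(1-\alpha)$, which completes the induction. ∎

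### 5.4 The weight outside a cut

Say that a cut below $v$ has *order* $k$ if each member that is not a leaf is separated from $v$ by at least $k$ light edges. We show that, for every integer $k$ and every cut $F$ of order $k$,

$$\|Q_FA_v\|_2^2\le18\,(2/3)^k\,\eta_v.\tag{18}$$

Suppose first that $F=\{v\}$. If $v$ is a leaf, then $Q_F=0$. Otherwise $k\le0$, and Eq. (17) gives $\operatorname{tr}Q_FA_v^2\le\operatorname{tr}Q_FA_v\le18\eta_v$.

In all other cases, $F$ splits into a cut of order $k$ below the heavy child and a cut of order $k-1$ below the light child. The projector $Q_F$ is the direct sum of their projectors. We have $A_v^2\preceq Y_v^2$, and the diagonal blocks of $Y_v^2$ satisfy

$$p^2A_0^2+pqA_0A_1^2A_0\preceq pA_0^2,\qquad q^2A_1^2+pqA_1A_0^2A_1\preceq q(q+pP_0)A_1^2.$$

By induction,

$$\|Q_FA_v\|_2^2\le18(2/3)^k\Big[p\eta_0+\tfrac32q(q+pP_0)\eta_1\Big].$$

Since $3q+pP_0\le1+2q\le2$, we have $\frac32(q+pP_0)\le1+pP_0$. The bracket is therefore at most $p\eta_0+q\eta_1+pqP_0\eta_1$, which is at most $\eta_v$ by Eqs. (15) and (16). ∎

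### 5.5 Proof of Lemma 2

Put $\delta=\sqrt{18(2/3)^k}$ and $\gamma=\sqrt2\,\delta=6(2/3)^{k/2}$. We must show that $\mathcal E\le24\gamma$. Since $\mathcal E\le1$, we may assume that $\delta\le1$.

For a cut of order $k$, Eq. (18) gives $\|Q_FA_v\|_2^2\le\min\{P_v,\delta^2\eta_v\}$. If $\eta_v\ge1/2$, bound this minimum by the geometric mean $\delta\ell_v\sqrt{\eta_v}$. If $\eta_v<1/2$, bound it by $\delta\eta_v$ and use $\ell_v>1/\sqrt2$. In both cases,

$$\|Q_FA_v\|_2^2\le\gamma\,\ell_v\eta_v.\tag{19}$$

All the cuts $F_w$ and $F_{v,j}$ of Section 3.2 have order $k$. Define

$$\mathcal E_v=\sum_{j\text{ below }v}\|Q_{F_{v,j}}L_v|j\rangle\|^2.$$

We prove by induction that $\mathcal E_v\le24\gamma\eta_v$. At a leaf, $\mathcal E_v=0$. At an internal node we treat the two block columns of Eq. (6) separately.

For $j$ below the heavy child, $Q_{F_{v,j}}=Q_{F_{0,j}}\oplus Q_{F_1}$. We have $C_1G=A_1C_0$ and $\|C_0\|^2\le\ell_0$. By Eq. (19), these columns contribute

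$$p\mathcal E_0+q\|Q_{F_1}A_1C_0W_0^\dagger\|_2^2\le p\mathcal E_0+q\gamma\,\ell_0\ell_1\eta_1.$$

For $j$ below the light child, only the lower block is nonzero. Since $J=GG^\dagger(I+\sqrt{I-GG^\dagger})^{-1}$, we can write

$$C_1JW_1^\dagger=A_1K,\qquad K=A_0C_1\big(I+\sqrt{I-GG^\dagger}\big)^{-1}W_1^\dagger,\qquad \|K\|_2^2\le\ell_0^2\ell_1.$$

Applying Eq. (19) to each of the cuts $F_{1,j}$ gives

$$\sum_j\|Q_{F_{1,j}}A_1K|j\rangle\|^2\le\gamma\ell_1\eta_1\|K\|_2^2\le\gamma\,\ell_0^2\ell_1^2\eta_1.$$

By the triangle inequality and the induction hypothesis, these columns contribute at most

$$q\big(\sqrt{\mathcal E_1}+\ell_0\ell_1\sqrt{\gamma\eta_1}\big)^2\le q\gamma\eta_1\big(\sqrt{24}+\ell_0\ell_1\big)^2.$$

Add the two contributions, and use $\ell_0\ell_1\le1$ and $2+2\sqrt{24}<12$. This gives

$$\mathcal E_v\le24\gamma\Big(p\eta_0+q\eta_1+\tfrac12q\,\ell_0\ell_1\eta_1\Big)\le24\gamma\,\eta_v.$$

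The last step uses $p\ge1/2$ and Eqs. (15) and (16). At the root, $\mathcal E\le24\gamma=144(2/3)^{k/2}$. ∎
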